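# Stochastic Approximation for Non-Self Fixed Point Problems: The Banach Spaces in Which It Is Possible

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A mapping $T:G\to X$, defined on a closed convex subset of a separable Banach space, has a fixed point within a known distance of a given point. It is observed only on $G$, with independent centered errors of bounded variance. We determine the spaces in which a number of observations independent of $G$ and $T$ suffices for any prescribed mean square accuracy. For weakly contractive mappings with a given modulus, these are the superreflexive spaces whose ultrapower satisfies the nonstrict Opial condition. For nonexpansive mappings, with accuracy measured by the residual, they are the superreflexive spaces whose ultrapower satisfies the Opial condition. Necessity holds for all adaptive randomized methods. In every superreflexive space we also find the critical contraction constant. In $L_p$, $1<p<\infty$, we compute the minimax error for contractions observed exactly, and the best limiting accuracy for weakly contractive mappings observed with errors.

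**Keywords:** Banach Spaces; Stochastic Approximation; Non-Self Mappings; Weakly Contractive Operators; Nonexpansive Operators; Opial Condition; Superreflexivity; Lower Estimates

## 1. Introduction

We consider the equation
$$x=Tx,\qquad x\in G,\tag{1.1}$$
where $G$ is a nonempty closed convex subset of a real separable Banach space $X$ and $T:G\to X$. The mapping need not take $G$ into itself. We assume that a solution $x^*$ exists, and that we know $a\in G$ and $R>0$ with $\|a-x^*\|\le R$. Alber, Chidume and Li [1] solved this problem under random errors in Hilbert spaces, for the two classes below. Our aim is to find all Banach spaces in which some method solves it at a guaranteed rate.

**Definition 1.1.** Let $\phi$ be convex, with $\phi(0)=0$ and $0<\phi(t)\le t$ for $t>0$. Put $\omega(t)=t-\phi(t)$. The mapping $T$ is *weakly contractive of class* $C_\phi$ [2] if
$$\|Tx-Ty\|\le\omega(\|x-y\|),\qquad x,y\in G.$$
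It is a *$q$-contraction*, $0<q<1$, if this holds with $\omega(t)=qt$, and *nonexpansive* if it holds with $\omega(t)=t$.

**Remark 1.2.** The function $\omega$ is concave and nonnegative, hence nondecreasing and subadditive. Convexity of $\phi$ excludes no weakly contractive mapping. Indeed, by cutting a segment into pieces of length $u$, one may replace any admissible $\phi$ by the convex function $\sup_{u>0}(t/u-1)\phi(u)$.

An observation at a point $v_n\in G$ returns $Tv_n+\xi_n$. The errors are independent and satisfy
$$E\xi_n=0,\qquad E\|\xi_n\|^2\le\sigma^2.\tag{1.2}$$
Exact observations, $\xi_n=0$, are allowed. The algorithm of [1] is
$$x_{n+1}=P_G\big((1-\alpha_n)x_n+\alpha_n(Tx_n+\xi_n)\big),\tag{1.3}$$
where $P_G$ is the metric projection. Its analysis uses the nonexpansiveness of $P_G$, which is not available in Banach spaces. We therefore admit every algorithm.

**Definition 1.3.** A *method* produces observation points $v_0,v_1,\ldots\in G$ and approximations $x_0,x_1,\ldots\in G$. Both $v_n$ and $x_n$ are Borel functions of the first $n$ observations and of an independent random seed. A *nonrandom* method uses no seed.

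**Definition 1.4.** A class of mappings is *uniformly solvable* in $X$ if for all $R,\sigma,\varepsilon>0$ there is $n$ with the following property. For every $G$ and $a\in G$, some method gives
$$E\|x_n-Tx_n\|^2\le\varepsilon^2$$
for all errors (1.2) and all $T$ in the class that have a fixed point within $R$ of $a$.

Only observations are counted, not the cost of choosing the points.

**Definition 1.5.** A Banach space satisfies the *Opial condition* [3] if $z_k\rightharpoonup z$ and $y\ne z$ imply
$$\liminf\|z_k-z\|<\liminf\|z_k-y\|.$$
The *nonstrict Opial condition* has $\le$ in place of $<$.

Let $X_{\mathcal U}$ be the ultrapower of $X$ along a fixed free ultrafilter on $\mathbb N$. Our main results, Theorems 4.2 and 4.3, match the two classes of [1] with the two forms of this condition:

- All classes $C_\phi$ are uniformly solvable in $X$ if and only if $X$ is superreflexive and $X_{\mathcal U}$ satisfies the nonstrict Opial condition.
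- Nonexpansive mappings are uniformly solvable in $X$ if and only if $X$ is superreflexive and $X_{\mathcal U}$ satisfies the Opial condition.

Theorems 3.1 and 4.1 give the critical contraction constant in every superreflexive space. Section 5 gives exact errors in $L_p$.

Earlier work on non-self mappings in Banach spaces commonly assumes that $G$ is a nonexpansive retract; see, for example, [4]. In dimension at least three, only Hilbert spaces have this property for all closed convex sets [5]. That fact rules out one kind of algorithm, and our results decide when another kind can replace it. Recent stochastic methods for general norms [6,7] treat mappings of the whole space. The query bounds of [8,9] concern self-mappings of a cube or a ball. In those settings the obstruction found here does not arise. The device of hiding a bump where a method does not look is classical [10].

## 2. Auxiliary Geometric Lemmas

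We write $B(y,r)$ and $B[y,r]$ for open and closed balls, and $B_X=B[0,1]$.

We use the following facts; see [11]. The space $X_{\mathcal U}$ is finitely representable in $X$, and it is reflexive exactly when $X$ is superreflexive. A superreflexive space has some type $s\in(1,2]$. In a space of type $s$, independent centered random vectors satisfy
$$\Big(E\Big\|\sum_j\eta_j\Big\|^2\Big)^{1/2}\le K\Big(\sum_j(E\|\eta_j\|^2)^{s/2}\Big)^{1/s},\tag{2.1}$$
with $K$ depending only on $X$ and $s$.

**Definition 2.1.** Let $\beta(X)$ be the supremum of the numbers $\lambda\ge0$ such that, for every $N\ge2$, there are $z_1,\ldots,z_N\in B_X$ with
$$\operatorname{dist}\big(z_i,\operatorname{conv}\{z_j:j\ne i\}\big)\ge\lambda,\qquad 1\le i\le N.\tag{2.2}$$
Let $\kappa(X)$ be the infimum of the numbers $\lambda>0$ for which there is $M$ with this property: every nonempty closed convex $Z\subset B_X$ is covered by $M$ closed balls of radius $\lambda$ with centers in $Z$.

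If $Y$ is finitely representable in $X$, then $\beta(Y)\le\beta(X)$. For a convex combination $x=\sum b_jz_j$, inequality (2.2) gives
$$\|x-z_i\|\ge(1-b_i)\lambda.\tag{2.3}$$
So a ball $B[x,\mu]$ with $\mu<\lambda$ contains at most $\lambda/(\lambda-\mu)$ of the points $z_i$. It follows that $\beta(X)\le\kappa(X)\le2$.

**Lemma 2.2.** *Let $X$ be superreflexive, let $z_k\rightharpoonup z$ in the unit ball of $X_{\mathcal U}$, and put $\lambda=\liminf\|z_k-z\|$. For all $N$ and $\varepsilon>0$ there are $N$ points of $B_X$ which satisfy (2.2) with $\lambda-\varepsilon$, and whose convex hull is at distance at least $\|z\|-\varepsilon$ from $0$.*

**Proof.** Take unit functionals $f_k$ with $f_k(z_k-z)=\|z_k-z\|$. By reflexivity we may assume $f_k\rightharpoonup f$. After discarding initial terms, $\|z_k-z\|>\lambda-\varepsilon/4$ and $|f(z_k-z)|<\varepsilon/4$ for all $k$.

Since $f_k\rightharpoonup f$ and $z_k-z\rightharpoonup0$, we can choose a subsequence inductively so that $|f_i(z_j-z)|<\varepsilon/4$ whenever $i\ne j$. Then $f_i(z_i-z_j)>\lambda-\varepsilon/2$. A functional norming $z$ shows that the convex hull of a late tail is at distance at least $\|z\|-\varepsilon/2$ from $0$. Take $N$ terms of this tail and use finite representability. $\square$

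**Lemma 2.3.** *Let $X$ be superreflexive.*

i) *We have*
$$\beta(X)=\kappa(X)=\sup\{\liminf\|z_k-z\|:\ z_k\rightharpoonup z\text{ in }X_{\mathcal U},\ \|z_k\|\le1\}.\tag{2.4}$$
*In particular, $\beta(X)\le1$ if and only if $X_{\mathcal U}$ satisfies the nonstrict Opial condition.*

ii) *Suppose that $X_{\mathcal U}$ satisfies the Opial condition. For every $\delta>0$ there are $\eta\in(0,1)$ and $M$ with the following property. If $\|u-v\|\ge\delta$, then every nonempty closed convex $Z\subset B[u,1]\cap B[v,1]$ is covered by $M$ balls of radius $1-\eta$ with centers in $Z$.*

**Proof.** Both parts use one construction, related to the diametral sequences of [12]. Suppose that, for each $M$, a closed convex set $Z_M\subset B_X$ cannot be covered by $M$ balls of radius $\lambda_M$ centered in it. Suppose also that $\lambda_M\to\lambda$.

Choose $M_N\ge N$ so that the convex hull of any $N$ points of $B_X$ contains a $1/N$-net with at most $M_N$ points. We can then select successively $z_1^N,\ldots,z_N^N\in Z_{M_N}$, each at distance at least $\lambda_{M_N}-1/N$ from the convex hull of its predecessors. Indeed, if the selection stopped, a net of that hull would give a forbidden covering.

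The elements $z_k=(z_k^N)_{N\ge k}$ of $X_{\mathcal U}$ satisfy
$$\operatorname{dist}(z_k,\operatorname{conv}\{z_1,\ldots,z_{k-1}\})\ge\lambda.$$
A subsequence converges weakly to some $z$, which lies in the closed convex hull of all the $z_k$. Therefore
$$\liminf\|z_k-z\|\ge\lambda.\tag{2.5}$$

i) The construction applies with $\lambda_M=\lambda$ whenever $0<\lambda<\kappa(X)$. So $\kappa(X)$ is at most the supremum in (2.4). By Lemma 2.2, that supremum is at most $\beta(X)\le\kappa(X)$. The last assertion follows by translation, scaling and passage to a subsequence.

ii) Suppose not. After translation there are sets $Z_M\subset B_X\cap B[v_M,1]$ as above, with $\delta\le\|v_M\|\le2$ and $\lambda_M=1-1/(M+1)$. Put $v=(v_{M_N})_N\in X_{\mathcal U}$. Then $\|z_k\|\le1$ and $\|z_k-v\|\le1$, while (2.5) holds with $\lambda=1$. The Opial condition forces both $z=0$ and $z=v$. This contradicts $\|v\|\ge\delta$. $\square$

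**Lemma 2.4.** *If $X$ is not superreflexive, then $\beta(X)\ge(\sqrt{33}-1)/4>1$.*

**Proof.** By the characterization of superreflexivity through $J$-convexity [11], for all $N$ and $\varepsilon>0$ there are $u_1,\ldots,u_N\in B_X$ with
$$\|u_1+\cdots+u_k-u_{k+1}-\cdots-u_N\|\ge N-\varepsilon,\qquad1\le k\le N.$$
A functional norming the $k$th sum is within $\varepsilon$ of $1$ on $u_1,\ldots,u_k$, and within $\varepsilon$ of $-1$ on the other vectors.

Pass to $X_{\mathcal U}$ and then to a spreading model [13]. We obtain a space $Y$, finitely representable in $X$ and spanned by vectors $e_1,e_2,\ldots$ of norm at most one. Its norm is invariant under increasing relabeling of these vectors, and the functionals
$$g_k\Big(\sum b_je_j\Big)=\sum_{j\le k}b_j-\sum_{j>k}b_j$$
have norm at most one.

Let $\lambda>\beta(Y)$. Then (2.2) fails for a long enough segment of $e_2,e_3,\ldots$. Hence some vector $h=e_i-A-B$ has norm less than $\lambda$. Here $A$ and $B$ are nonnegative combinations of earlier and later vectors, with coefficient sums $m$ and $1-m$. Since $g_{i-1}(h)=-2m$ and $g_i(h)=2(1-m)$, we get $|2m-1|\le\lambda-1$.

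Given $N$, place shifted copies of $A$ and $B$, and basis vectors $e_j',e_j''$, in the order
$$A_0,\quad(e_1',A_1,B_1,e_1''),\quad\ldots,\quad(e_N',A_N,B_N,e_N''),\quad B_0.$$
Both $e_j'-A_0-B_j$ and $e_j''-A_j-B_0$ are relabelings of $h$. Their difference divided by $2\lambda$ is
$$z_j=\frac{B_0-A_0+L_j}{2\lambda},\qquad L_j=e_j'+A_j-B_j-e_j'',$$
so $\|z_j\|\le1$.

Let $g$ be the functional $g_k$ that cuts between $A_j$ and $B_j$. Then $g(L_j)=3$, and $|g(L_l)|=|2m-1|$ for $l\ne j$. Thus $g(z_j-z_l)\ge(4-\lambda)/(2\lambda)$, and so $\beta(Y)\ge(4-\lambda)/(2\lambda)$. Letting $\lambda\downarrow\beta(Y)$ gives $2\beta(Y)^2+\beta(Y)\ge4$. $\square$

**Remark 2.5.** We shall cover sets $G\cap U$, where $U$ is an open ball or an intersection of two open balls. After an arbitrarily small increase of the covering radius, the centers can be taken in a fixed countable dense set $D\subset G$. A finite family of closed balls covers $G\cap U$ exactly when it covers $D\cap U$. This is a Borel condition on the centers and radii. Choosing the first suitable tuple from $D$ therefore makes the methods below Borel.

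## 3. Mean Square Convergence by Covering Methods

An *evaluation* $\widehat Tv$ is the mean of $m$ consecutive observations at $v$. Consider a procedure with $L$ evaluations, and let $\Delta$ be the largest of their errors. In a space of type $s$, (2.1) gives
$$(E\Delta^2)^{1/2}\le K\sqrt L\,\sigma m^{-(1-1/s)}.\tag{3.1}$$
Each procedure returns the first evaluated point $x'$ that minimizes $\|v-\widehat Tv\|$. So for every evaluated $v$,
$$\|x'-Tx'\|\le\|v-Tv\|+2\Delta\le2\|v-x^*\|+2\Delta.\tag{3.2}$$

For $\lambda>\kappa(X)$, a point $y$ and radii $r_0,\ldots,r_k$, define the *covering tree* as follows. Level $0$ consists of $B(y,r_0)$. For each ball of level $j\le k$, evaluate $T$ at $M$ points $v\in G$, chosen so that every point of $G$ in that ball is within $\lambda r_j$ of one of them. For $j<k$, the balls $B(\widehat Tv,r_{j+1})$ form level $j+1$. The number $M$ depends only on $X$ and $\lambda$.

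Suppose that
$$x^*\in B(y,r_0),\qquad\omega(\lambda r_j)+\Delta<r_{j+1}\quad(0\le j<k).\tag{3.3}$$
By induction, each level then has a ball containing $x^*$. Hence some evaluated point is within $\lambda r_k$ of $x^*$.

**Theorem 3.1.** *Let $0<q<1$ and $q\kappa(X)<1$. For every $G$ there are nonrandom methods with the following estimates for all $q$-contractions. With exact observations,*
$$\|x_n-x^*\|\le4^{1-n/L}R.$$
*If $X$ has type $s\in(1,2]$, then under (1.2) we have $x_n\to x^*$ a.s. and*
$$(E\|x_n-x^*\|^2)^{1/2}\le C\big(Rn^{-2}+\sigma n^{-(1-1/s)}\big),\qquad n\ge1.$$
*The constants $L$ and $C$ depend only on $X$, $q$ and $s$.*

**Proof.** Choose $\lambda>\kappa(X)$ and $\theta$ with $q\lambda<\theta<1$. Choose $k$ with $40\lambda\theta^k\le(1-q)^2$, and put
$$\gamma=\min\{(1-q)/2,\ (\theta-q\lambda)\theta^k\}.$$
A stage starting from $x\in G$ evaluates $T$ at $x$. It then builds the covering tree with
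$$y=x,\qquad r_j=\frac{2\theta^j\|x-\widehat Tx\|}{1-q}.$$
This takes a fixed number $L$ of evaluations. Put $d=\|x-x^*\|$, and note that $(1-q)\|v-x^*\|\le\|v-Tv\|$ on $G$.

If $\Delta<\gamma d$, then $d<r_0\le5d/(1-q)$ and (3.3) holds. Thus (3.2) gives
$$\|x'-x^*\|\le d/4+2\Delta/(1-q).$$
If $\Delta\ge\gamma d$, apply (3.2) with $v=x$. In both cases,
$$\|x'-x^*\|\le\frac14\|x-x^*\|+\frac{2(1+1/\gamma)}{1-q}\,\Delta.\tag{3.4}$$

Start at $a$, repeat the stage, and let $x_n$ be the result of the last completed stage. With exact observations, take $m=1$. This proves the first estimate.

With errors, take $m=2^l$ in stage $l=0,1,\ldots$. By (3.1) and (3.4), the root mean square error after $l$ stages is at most $4^{-l}R+C'\sigma2^{-l(1-1/s)}$. These stages use $L(2^l-1)$ observations, which proves the second estimate. The mean square errors are summable over $l$, so convergence is also almost sure. $\square$

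**Theorem 3.2.** *Let $\beta(X)\le1$. For all $\phi,R,\sigma,\varepsilon$ there is $n$ such that, for every $G$ and $a$, a nonrandom method gives $E\|x_n-x^*\|^2\le\varepsilon^2$ on the class $C_\phi$.*

**Proof.** By Lemmas 2.4 and 2.3, $X$ is superreflexive and $\kappa(X)\le1$. Replace $G$ by $G\cap B[a,R]$. For $0<t<R$, put
$$h=\phi(t)/3,\qquad\lambda=1+h/(2R)<2,\qquad r_j=2R-jh.$$
Let $k$ be the first index with $r_k<t$; then $r_k>0$. Build the covering tree with $y=a$.

If $\Delta<h$ and $j<k$, then
$$\omega(\lambda r_j)+\Delta<(r_j+h)-3h+h=r_{j+1}.$$
So some evaluated point is within $2t$ of $x^*$. By (3.2),
$$\phi(\|x'-x^*\|)\le\|x'-Tx'\|\le5t.$$
The error never exceeds $2R$, and therefore
$$E\|x'-x^*\|^2\le\big(\phi^{-1}(5t)\big)^2+4R^2P(\Delta\ge h).$$
Choose $t$ small and then, using (3.1), choose $m$ large. Neither choice depends on $G$ or $T$. $\square$

**Theorem 3.3.** *If $X$ is superreflexive and $X_{\mathcal U}$ satisfies the Opial condition, then nonexpansive mappings are uniformly solvable in $X$.*

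**Proof.** Again replace $G$ by $G\cap B[a,R]$, and fix $0<t<R$. Take $\eta$ and $M$ from Lemma 2.3 ii) for $\delta=t/(3R)$, decreasing $\eta$ slightly as in Remark 2.5. Put $r_j=2R(1-\eta/2)^j$. Let $k$ be the first index with $r_k<t/2$, and put $h=\eta r_k/4$.

We evaluate $T$ at all points of a tree with root $a$ and levels $0,\ldots,k$. Let $v$ be a point of level $j<k$. If $\|v-\widehat Tv\|<t$, its successors are $M$ copies of $v$. Otherwise they are $M$ points of $G$ such that every point of
$$G\cap B(v,r_j+h)\cap B(\widehat Tv,r_j+h)\tag{3.5}$$
is within $(1-\eta)(r_j+h)<r_{j+1}$ of one of them. Such points exist because $r_j+h\le3R$.

Suppose that $\Delta<h$. If $\|v-x^*\|<r_j$, then $x^*$ belongs to (3.5). So either some evaluated point has $\|v-\widehat Tv\|<t$, or some point of level $k$ is within $t/2$ of $x^*$. In both cases (3.2) gives $\|x'-Tx'\|\le t+3h\le2t$.

The residual never exceeds $4R$. Hence
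$$E\|x'-Tx'\|^2\le4t^2+16R^2P(\Delta\ge h),$$
and we finish as in Theorem 3.2. $\square$

## 4. Lower Estimates and the Characterization of Spaces

For $z\in B_X$ and $0<q\le1$, put
$$T_zx=(1-q\|x-z\|)_+\,z.\tag{4.1}$$
This mapping is $q$-Lipschitz, fixes $z$, and vanishes outside $B(z,1/q)$. The sets $G$ in this section lie in $B_X$, so we may take $R=2$ and any $a\in G$.

**Theorem 4.1.** *Let $0<q<1$, and let the observations be exact.*

i) *If $q\beta(X)>1$, then for every $n$ there is a polytope $G\subset B_X$ on which every method has $P(\|x_n-x^*\|\ge1)\ge1/2$ for some $q$-contraction.*

ii) *If $q\kappa(X)>1$, then for every $n$ there is a closed convex $G\subset B_X$ on which every nonrandom method has $\|x_n-x^*\|\ge1$ for some $q$-contraction.*

**Proof.** i) Choose $1/q<\lambda<\beta(X)$ and points $z_1,\ldots,z_N$ satisfying (2.2). Let $G$ be their convex hull. By (2.3), each point of $G$ lies in at most $J=\lambda/(\lambda-1/q)$ of the balls $B(z_i,1/q)$.

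Run the method with all observations equal to zero. For some $i$, the probability that one of $v_0,\ldots,v_{n-1},x_n$ lies in $B(z_i,1/q)$ is at most $(n+1)J/N$. Outside this event the run on $T_{z_i}$ is identical, and $\|x_n-z_i\|\ge1/q$. Take $N\ge2(n+1)J$.

ii) Choose $G\subset B_X$ that cannot be covered by $n+1$ balls of radius $1/q$ centered in $G$. Run the method with zero observations. Some $z\in G$ is farther than $1/q$ from all of $v_0,\ldots,v_{n-1},x_n$. Use $T_z$. $\square$

Thus $1/\kappa(X)$ is the critical contraction constant for nonrandom methods with exact observations in every separable Banach space. In a superreflexive space it is critical for all methods, with or without errors, and it is computed from (2.4). These theorems do not address the boundary case $q\kappa(X)=1$.

**Theorem 4.2.** *For a separable Banach space $X$, the following are equivalent:*

a) *every class $C_\phi$ is uniformly solvable;*

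b) *for every $q<1$, the $q$-contractions are uniformly solvable when the observations are exact;*

c) *$\beta(X)\le1$;*

d) *$X$ is superreflexive and $X_{\mathcal U}$ satisfies the nonstrict Opial condition.*

**Proof.** Clearly a) implies b). If $\beta(X)>1$, choose $q\in(1/\beta(X),1)$. For every $n$, Theorem 4.1 gives $E\|x_n-Tx_n\|^2\ge(1-q)^2/2$ on a suitable $G$. So b) implies c). Theorem 3.2 shows that c) implies a), since $\|x-Tx\|\le2\|x-x^*\|$. Lemmas 2.3 and 2.4 show that c) and d) are equivalent. $\square$

**Theorem 4.3.** *Nonexpansive mappings are uniformly solvable in a separable Banach space $X$ if and only if $X$ is superreflexive and $X_{\mathcal U}$ satisfies the Opial condition.*

**Proof.** Sufficiency is Theorem 3.3. Conversely, uniform solvability implies b) of Theorem 4.2. So $X$ is superreflexive and has a type $s>1$.

Suppose that the Opial condition fails in $X_{\mathcal U}$. After translation, passage to a subsequence and normalization, there is a sequence of unit vectors with a weak limit $z\ne0$, whose distances to $z$ have lower limit at least $1$. Put $\delta=\|z\|/2$.

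Fix $\sigma>0$, $n$, and $\mu\in(1/s,1)$. For large $N$, put $\tau=N^{-\mu}$. Lemma 2.2 gives $z_1,\ldots,z_N\in B_X$ that satisfy (2.2) with $\lambda=1-\tau$, and whose convex hull $G$ has $\operatorname{dist}(0,G)\ge\delta$.

Use the mappings (4.1) with $q=1$, and write $T_{z_i}x=\theta_i(x)z_i$. By (2.3), $\theta_i(\sum b_jz_j)\le b_i+\tau$. So at each point of $G$, at most $1/\tau$ indices have $\theta_i>2\tau$.

The remaining values of $\theta_i$ are small but need not vanish, and we hide them in the errors. Let the $\xi_l$ be independent copies of
$$\xi=\frac{\sigma}{KN^{1/s}}\sum_{j=1}^N\zeta_jz_j,$$
where the $\zeta_j$ are independent and uniform on $[-1,1]$. By (2.1), these errors satisfy (1.2). Adding $\theta z_i$ with $0\le\theta\le2\tau$ amounts to shifting $\zeta_i$. It changes the law of $\xi$ by at most $K\tau N^{1/s}/\sigma$ in total variation.

Run any method on the zero mapping with these errors. For some $i$, the probability that $\theta_i>2\tau$ at one of $v_0,\ldots,v_{n-1},x_n$ is at most $(n+1)/(\tau N)$. Couple this run with the run on $T_{z_i}$, using the same seed and a maximal coupling of each successive observation. Except with probability at most
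$$\frac{n+1}{\tau N}+\frac{nK\tau N^{1/s}}{\sigma},$$
the two runs agree and $\theta_i(x_n)\le2\tau$. In that case $\|x_n-T_{z_i}x_n\|\ge\delta-2\tau$.

The exceptional probability tends to zero as $N\to\infty$. So for every $n$ there is a set $G$ on which each method has mean square residual at least $\delta^2/2$ for some nonexpansive mapping. This contradicts uniform solvability. $\square$

**Remark 4.4.** The two theorems describe different classes of spaces. For an infinite-dimensional separable Hilbert space $H$, the ultrapower of $H\oplus_\infty\mathbb R$ has the same form and satisfies only the nonstrict condition. In this space weakly contractive mappings are uniformly solvable and nonexpansive mappings are not.

Both conditions hold for Hilbert spaces and for finite-dimensional spaces. They also hold for $X=(\sum_n\ell_{p_n}^{k_n})_2$ with $p_n\to2$. Indeed, by Clarkson's inequalities $X_{\mathcal U}$ is the $\ell_2$-sum of $X$ and a Hilbert space. If $k_n^{|1/p_n-1/2|}\to\infty$, this $X$ is not isomorphic to a Hilbert space.

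## 5. Exact Estimates in $L_p$

Let $L_p=L_p[0,1]$ with $1<p<\infty$, and let $p'=p/(p-1)$. Franchetti's constant [14] is
$$\Lambda=\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'}.$$
We have $\Lambda_2=1$ and $\Lambda_p>1$ otherwise. On every probability space,
$$\|h-Eh\|_p\le\Lambda\|h\|_p.\tag{5.1}$$
Equality is attained. That is, there are a two-valued random variable $g$ and a number $c\ge0$ with $Eg=0$, $\|g\|_p=1$ and $\|g-c\|_p=1/\Lambda$; see [15, Section 1].

For a unit vector $e\in L_p$, let $f(x)=\int x|e|^{p-1}\operatorname{sgn}e$ be its norming functional. Let $\nu$ be the probability measure $|e|^p\,dt$, so that $f(x)=\int(x/e)\,d\nu$. Part i) of the next lemma is a form of Franchetti's bound for projections onto hyperplanes. Part ii) adapts Opial's example in $L_p$ [3].

**Lemma 5.1.** i) *For every closed convex $G\subset L_p$, every $y\in L_p$ and every $z\in G$, we have $\|P_Gy-z\|\le\Lambda\|y-z\|$.*

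ii) *For $e$ and $f$ as above, there are unit vectors $w_i\in\ker f$ with $\|w_i-ce\|=1/\Lambda$ and with the following property. If $f(x)\le0$, then $\|x-w_i\|\ge1$ for all large $i$.*

**Proof.** i) Assume $z=0$ and $y\notin G$. Write $y=P_Gy+re$ with $r>0$ and $\|e\|=1$. The variational inequality for the projection gives $f(P_Gy)\ge0$, so $r\le f(y)$. Thus $P_Gy$ lies on the segment from $y$ to $y-f(y)e$. Applying (5.1) to $y/e$ in $L_p(\nu)$ gives $\|y-f(y)e\|\le\Lambda\|y\|$.

ii) Since $\nu$ is nonatomic, it carries independent copies $g_i$ of $g$. Put $w_i=g_ie$ and $\psi_i=|g_i|^{p-1}\operatorname{sgn}g_i$. The $\psi_i$ are unit vectors of $L_{p'}(\nu)$ and converge weakly to their common mean $m$. Therefore
$$\|x-w_i\|\ge\int(g_i-x/e)\psi_i\,d\nu\longrightarrow1-mf(x).$$
For $p=2$ we have $m=0$. Otherwise, taking $x=ce$ gives $mc\ge1-1/\Lambda$, so $m>0$. Hence $\liminf\|x-w_i\|\ge1$ whenever $f(x)\le0$.

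The assertion is trivial for $x=0$. If $x\ne0$ and $\|x-w_i\|<1$ infinitely often, uniform convexity gives $\liminf\|x/2-w_i\|<1$. This is impossible. $\square$

Part i) gives $\kappa(L_p)\le\Lambda$. For $e=1$, the unit vectors $\Lambda(w_i-c)$ converge weakly to $-\Lambda c$ and are at distance $\Lambda$ from it. By (2.4),
$$\beta(L_p)=\kappa(L_p)=\Lambda_p.$$

**Remark 5.2.** Let $X$ be infinite-dimensional, and let $p$ be the supremum of its types or the infimum of its cotypes. By the Maurey–Pisier theorem [16], $\ell_p$, and hence $L_p$, is finitely representable in $X$. So $\beta(X)\ge\Lambda_p$, where $\Lambda_1=\Lambda_\infty=2$.

The conditions of Theorem 4.2 therefore force both exponents to equal $2$. No equivalent norm on $L_p$ or $\ell_p$, $p\ne2$, satisfies them, although $\ell_p$ itself satisfies the Opial condition.

**Theorem 5.3.** *For $q$-contractions in $L_p$ and exact observations,*
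$$\sup_{G,a}\ \inf_{\text{methods}}\ \sup_T\ (E\|x_n-x^*\|^2)^{1/2}=R\min\{1,q\Lambda\}^n.$$

**Proof.** If $q\Lambda<1$, use $x_0=a$ and $x_{n+1}=P_GTx_n$, and apply Lemma 5.1 i). Otherwise use $x_n=a$. This proves the upper estimate.

For the lower estimate we use a nonlinear version of the shift construction known in Hilbert spaces [17]. Identify $L_p$ with the $\ell_p$-sum of countably many copies of itself, and write $x=(x^{(k)})_{k\ge1}$. Let $a=0$ and
$$G=\Big\{x:\int x^{(k)}=0\text{ for all }k\Big\}.$$
Fix $0<\theta<1$ with $\theta\le q\Lambda$, and put $r_k=R(1-\theta^p)^{1/p}\theta^{k-1}$. Take the $w_i$ for $e=1$. For indices $i_k$ to be chosen, put $z^{(k)}=r_kw_{i_k}$ and define
$$(Tx)^{(1)}=z^{(1)},\qquad(Tx)^{(k+1)}=r_{k+1}\Big[c+\Big(1-\frac{\|x^{(k)}-z^{(k)}\|}{r_k}\Big)_+(w_{i_{k+1}}-c)\Big].$$
The Lipschitz constant of $T$ is at most $\theta/\Lambda\le q$. Also $Tz=z\in G$ and $\|z\|=R$.

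Let $T_m$ keep the first $m$ blocks of $T$ and have the constant $r_kc$ in each block $k>m$. It depends only on $i_1,\ldots,i_m$. Consider the auxiliary run in which the observation at $v_j$ is $T_{j+1}v_j$. In this run, $v_j$ and $x_j$ depend only on the seed and on $i_1,\ldots,i_j$.

Fix $\delta>0$. By Lemma 5.1 ii) and bounded convergence, we can choose the $i_k$ successively so that the following holds with probability at least $1-\delta2^{-k}$: the $k$th blocks of all $v_j,x_j$ with $j<k$ are at distance at least $r_k$ from $z^{(k)}$.

With probability at least $1-\delta$, this holds for every $k$. Then $Tv_j=T_{j+1}v_j$ for all $j$, so the auxiliary run is the run on $T$. Moreover,
$$\|x_n-z\|\ge\Big(\sum_{k>n}r_k^p\Big)^{1/p}=R\theta^n.$$
Let $\delta\to0$ and $\theta\to\min\{1,q\Lambda\}$. $\square$

With errors, (1.3) can fail even for $T=0$. Let $G$ consist of the constants, and let $\xi_n=3\cdot\mathbf 1_I-1$, where $I$ is a uniformly chosen third of $[0,1]$. If $0<\alpha_n<1$ and $\sum\alpha_n=\infty$, then (1.3) converges to the root $u$ of $(2-u)^{p-1}=2(1+u)^{p-1}$. This root is nonzero for $p\ne2$.

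We therefore keep the average unprojected, as in dual averaging [18]:
$$y_0=a,\qquad v_n=x_n=P_Gy_n,\qquad y_{n+1}=(1-\alpha_n)y_n+\alpha_n(Tx_n+\xi_n).\tag{5.2}$$

**Theorem 5.4.** *For the class $C_\phi$ in $L_p$, put*
$$t_*=\sup\{t\ge0:\phi(t)\le(1-1/\Lambda)t\},\qquad s=\min\{p,2\}.$$

i) *Let $0<\alpha_n<1$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^s<\infty$. Then (5.2) satisfies*
$$\limsup\|x_n-x^*\|\le t_*\ \text{ a.s.},\qquad\limsup(E\|x_n-x^*\|^2)^{1/2}\le t_*.$$
*For fixed $\phi,R,\sigma$ and steps, the second estimate is uniform in $G$, $a$, $T$ and the errors.*

ii) *Let $G=\{x:\int x\le0\}$ and $a=0$. For every method, every $n$ and every $\delta>0$, some $T\in C_\phi$ with $\|x^*\|\le R$ gives, with exact observations,*
$$P(\|x_n-x^*\|\ge\min\{R,t_*\})\ge1-\delta.$$

**Proof.** i) Assume $t_*<\infty$ and take $t>t_*$, so that $\Lambda\omega(t)<t$. A supporting line at $t$ gives $\omega(r)\le b+qr$ for all $r\ge0$. Here $b,q\ge0$, $q\Lambda<1$ and $\Lambda b/(1-q\Lambda)<t$.

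Following [6], subtract the averaged errors, defined by $u_0=0$ and $u_{n+1}=(1-\alpha_n)u_n+\alpha_n\xi_n$. Put $d_n=\|y_n-u_n-x^*\|$. Lemma 5.1 i) yields $\|x_n-x^*\|\le\Lambda(d_n+\|u_n\|)$, and hence
$$d_{n+1}\le\big(1-(1-q\Lambda)\alpha_n\big)d_n+\alpha_n(b+\|u_n\|).\tag{5.3}$$

We have $u_n=\sum_{j<n}\pi_{jn}\xi_j$, where $0\le\pi_{jn}\le\alpha_j$ and $\pi_{jn}\to0$ for fixed $j$. The space $L_p$ has type $s$. By (2.1) and dominated convergence, $u_n\to0$ in mean square, uniformly over (1.2). The series $\sum\alpha_j\xi_j$ converges in mean square and, by independence, a.s. Kronecker's lemma then gives $u_n\to0$ a.s.

It follows from (5.3) that $\limsup d_n\le b/(1-q\Lambda)$, both a.s. and for the root mean square. Let $t\downarrow t_*$.

ii) Assume $t=\min\{R,t_*\}>0$. Concavity gives $\Lambda\omega(t)\ge t$. With the $w_i$ for $e=1$, put
$$T_ix=t\Big[c+\Big(1-\frac{\omega(\|x-tw_i\|)}{\omega(t)}\Big)_+(w_i-c)\Big].$$
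Since $\omega$ is nondecreasing and subadditive, $T_i\in C_\phi$. It fixes $tw_i$ and equals $tc$ outside $B(tw_i,t)$.

Run the method with all observations equal to $tc$. By Lemma 5.1 ii), the probability that $v_0,\ldots,v_{n-1},x_n$ all avoid this ball tends to one as $i\to\infty$. On that event the run on $T_i$ is identical. $\square$

For $p=2$ we have $t_*=0$, which recovers convergence in Hilbert space. For $p\ne2$, we have $t_*>0$ in every degenerate case $\phi(t)=o(t)$.

The last theorem shows that the obstruction in $L_p$ is present on every proper convex body, and that it also rules out asymptotic rates.

**Theorem 5.5.** *Let $1/\Lambda_p<q<1$, and let $G\ne L_p$ be closed and convex with nonempty interior. For every method on $G$ and every sequence $\varepsilon_n\to0$, there is a $q$-contraction with a fixed point $x^*\in G$ such that, with exact observations,*
$$\|x_n-x^*\|\ge\varepsilon_n\quad\text{for all large }n,\quad\text{a.s.}$$

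**Proof.** Assume $B[0,r_0]\subset G$. Fix $z_0\in\partial G$, put $Q=\|z_0\|+3$, and choose $1/q<\lambda<\Lambda$.

*Step 1.* We claim that for every $\rho>0$ there is $r\in(0,\rho]$ with the following property. For each $z\in\partial G$ with $\|z\|\le Q$, there are $y\in B[z,\rho]$ and points $z_i'\in\partial G\cap B[y,r/\lambda]$ such that every $x\in G$ satisfies $\|x-z_i'\|\ge r$ for all large $i$.

Choose $\eta>0$ with $\lambda(1/\Lambda+\eta)\le1-2\eta$. By uniform smoothness there is $\mu\in(0,1)$ such that $\|e+uw\|\le1+\eta u$ for $0\le u\le\mu$, whenever $e,w$ are unit vectors and the functional norming $e$ vanishes at $w$. For small $\tau>0$, put
$$t=\mu\tau r_0,\qquad o=(1-\tau)z,\qquad d=\operatorname{dist}(o,\partial G)\in[\tau r_0,\tau Q].$$
Take a boundary point within $d+\eta t$ of $o$, and a unit functional $f$ supporting $G$ there. Let $e$ be the unit vector normed by $f$, and put $o'=o+de$. Then $f(x-o'-\eta te)\le0$ on $G$.

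Take the $w_i$ of Lemma 5.1 for this $e$. Since $B[o,d]\subset G$ and $\|o'+tw_i-o\|\le d+\eta t$, the ball $B[o'+tw_i,\eta t]$ meets $G$. It also contains $o'+tw_i+\eta te$, which is not interior to $G$. So it contains a point $z_i'\in\partial G$.

Put $y=o'+tce$ and $r=(1-2\eta)t$. Then $\|z_i'-y\|\le(1/\Lambda+\eta)t\le r/\lambda$. For $x\in G$ and large $i$,
$$\|x-z_i'\|\ge\|x-o'-\eta te-tw_i\|-2\eta t\ge r.$$
Finally, $\|y-z\|\le2\tau Q+ct$. A small $\tau$, independent of $z$, proves the claim.

*Step 2.* Choose $\gamma\in(0,1)$ with $(1/\lambda+\gamma)/(1-\gamma)\le q$. Put $\rho_1=1$, let $r_k$ correspond to $\rho_k$ in Step 1, and put $\rho_{k+1}=\gamma r_k/3$. Choose $n_1<n_2<\cdots$ so that $\varepsilon_n\le(1-\gamma)r_{k+1}$ for $n>n_k$.

Given $z_{k-1}$, apply Step 1 with $\rho_k$. This gives $y_k$ and a sequence of candidates for $z_k$. Define
$$T_kx=y_1+\sum_{j<k}h_j(x)(y_{j+1}-y_j),\qquad h_j(x)=\min\Big\{1,\frac{(r_j-\|x-z_j\|)_+}{(1-\gamma)r_j}\Big\}.$$
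Choose the candidate $z_k$ so that, with probability at least $1-2^{-k}$, all $v_n,x_n$ with $n\le n_k$ in the run on $T_k$ avoid $B(z_k,r_k)$.

We have $B[z_{k+1},r_{k+1}]\subset B[z_k,\gamma r_k]$, so in particular $\|z_k\|\le Q$ throughout. Also $\|y_{k+1}-y_k\|\le(1/\lambda+\gamma)r_k$. Thus every summand in $T_k$ is $q$-Lipschitz.

On $B[z_k,r_k]$ we have $T_k=y_k$, and outside $B(z_k,r_k)$ we have $T_{k+1}=T_k$. Splitting a segment where it crosses the sphere shows, by induction, that each $T_k$ is a $q$-contraction. So is the uniform limit $T$. It fixes $x^*=\lim z_k=\lim y_k\in G$ and equals $T_k$ outside $B(z_k,r_k)$.

By the Borel–Cantelli lemma, a.s. for all large $k$ the run on $T$ avoids $B(z_k,r_k)$ up to time $n_k$. Since $x^*\in B[z_k,\gamma r_k]$, for $n_{k-1}<n\le n_k$ we get
$$\|x_n-x^*\|\ge(1-\gamma)r_k\ge\varepsilon_n.\qquad\square$$
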